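# THE PRICE OF MODE CONNECTIVITY IN SQUARED-LOSS REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What must a model represent if its global minima are always joined by paths of low loss? We study bounded scalar predictors of arbitrary architecture under squared loss. The paths may be curved and may depend on the data. We prove that a loss barrier of at most $\beta$ on weighted $n$-point datasets forces the model to match mixtures of its own predictors, up to a variance term and an error $O(\sqrt{n\beta})$. This error is optimal. At zero barrier, any two predictors are joined by one data-independent path that satisfies the convexity inequality for every loss.

Lower bounds on the barrier follow for all architectures. A model of subexponential size $Q$ that represents the parities on $d$ bits has two global minima separated by a barrier $\tilde\Omega(d/Q^2)$, on a dataset of $\tilde O(Q)$ points. Ensembles achieve $\tilde O(d/Q)$. For a family of single ReLU neurons, the optimal barrier at pseudo-dimension $k$ is $\Theta(k^{-3})$. For arbitrary parameterizations of linear predictors, ensembles are optimal.

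## 1 INTRODUCTION

Convex training losses are expensive. Anonymous (2026) showed that if all squared losses are convex, or weakly convex below an explicit threshold, then representing a family of small ReLU networks on $d$ inputs takes $2^{d/2}-1$ parameters.

The property usually attributed to neural networks is much weaker. Their minima appear to be joined by curved paths along which the loss barely rises (Garipov et al., 2018; Draxler et al., 2018). This *mode connectivity* survives any continuous change of coordinates, so an argument about straight segments cannot constrain it. We ask:

> Can a small model represent a rich family of predictors and still have connected, or nearly connected, global minima on every dataset?

**Results.** Our main theorem shows that mode connectivity forces approximate convexity of the set of predictors (Theorem 2). It assumes only continuity in the parameters, and it uses connectivity only between exact global minimizers. At zero barrier it yields a hidden convex structure shared by all datasets (Corollary 4).

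Approximately convex sets are large, so small models must have barriers. In the table, $Q$ is the parameter count or the pseudo-dimension, up to a logarithm.

| Targets | Competing models | Every model has barrier | Some model has barrier |
|---|---|---|---|
| Parities (Theorem 7) | all, size $Q\le 2^{d/2}$ | $\Omega(d/(Q^2\ln^4Q))$ | $\tilde O(d/Q)$ |
| Vertex neurons (Theorem 9) | all, pseudo-dimension $k<2^d$ | $\Omega(k^{-3})$ | $O(k^{-3})$ |
| $N$ coordinates (Theorem 10) | linear in the input, size $Q\le\sqrt N$ | $\Omega(\ln N/Q)$ | $O(\ln N/Q)$ |

The last two rows are tight. We do not close the gap in the first.

**Position relative to prior work.** Barriers that decay with width are known for particular architectures (Freeman & Bruna, 2017; Kuditipudi et al., 2019; Shevchenko & Mondelli, 2020; Baturin, 2026). A recurring step is to fit an approximate mixture of two predictors inside the model. Theorem 2 shows that this ability is necessary. Spurious valleys and disconnected minima are known for two-layer networks (Venturi et al., 2019; Kuditipudi et al., 2019). We know of no published lower bound on the barrier along arbitrary paths that covers all architectures.

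The closest general result is due to Christof (2021). For expressive conic models with unrealizable labels, he proves that some labels have either infinitely many best approximations or spurious minima or basins. The first alternative is compatible with mode connectivity. Our Proposition 1 turns any non-uniqueness into a barrier of explicit height.

Several ingredients are classical. Deriving convexity from unique nearest points is the Bunt–Motzkin principle (see Deutsch, 2001), and the convexity we obtain is that of Fan (1953). Iterated approximate midpoints appear in the theory of approximately convex sets (Dilworth et al., 2000). Our upper bounds use Maurey's sampling argument (Pisier, 1981) and a count of Shapley–Folkman type (Starr, 1969).

## 2 SETTING AND THE ROLE OF THE ASSUMPTIONS

A *model* is a map $h:\Theta\times\mathcal X\to[-1,1]$, where $\Theta$ is a compact metric space and each $\theta\mapsto h_\theta(x)$ is continuous. A *dataset* $D$ consists of inputs $x_i$, labels $y_i\in[-1,1]$, and positive weights $w_i$ summing to one. Its loss and its *barrier* are

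$$L_D(\theta)=\sum_{i=1}^n w_i(h_\theta(x_i)-y_i)^2,$$

$$\beta(D)=\sup_{\theta,\theta'\in\arg\min L_D}\ \inf_{\gamma:\theta\to\theta'}\ \max_t L_D(\gamma(t))-\min L_D .$$

The infimum is over all continuous paths in $\Theta$, and it is $+\infty$ if there are none. Let $\beta_n$ be the supremum of $\beta(D)$ over datasets with at most $n$ points, and let $\beta_\infty=\sup_n\beta_n$. For comparison, $\rho$-weakly convex losses on a convex domain of radius $R$ give $\beta_\infty\le\rho R^2/2$.

Examples with the same input can be merged by adding their weights and taking the weighted average of their labels. This changes the loss by a constant.

Once $x_1,\dots,x_n$ are fixed, $M\subseteq[-1,1]^n$ denotes the compact set of prediction vectors. We write $\langle a,b\rangle=\frac1n\sum_i a_ib_i$, and $\|\cdot\|$ is the associated norm.

**Proposition 1 (Ties create barriers).** *Suppose all labels of $D$ satisfy $|y_i|\le B<1$. If $a,b\in M$ both minimize $L_D$, then for every $i$,*

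$$(1-B)\,w_i\,(a_i-b_i)^2\le 8\beta_n .$$

*Proof.* Assume $a_i<b_i$. Put $u=(a_i+b_i)/2$ and $\alpha=(1-B)/2$. For $m\in[-1,1]$, define on $M$

$$G_m(g)=L_D(g)-\min L_D-\alpha w_i(g_i-m)^2 .$$

Up to an additive constant, $G_m$ is $1-\alpha w_i$ times the loss of a dataset on the same inputs. Its $i$th label is $(y_i-\alpha m)/(1-\alpha)$, which lies in $[-1,1]$.

Let $F_-(m)$ and $F_+(m)$ be the minima of $G_m$ over $\{g_i\le u\}$ and $\{g_i\ge u\}$. Both are continuous in $m$, and

$$F_+(1)\ge-\alpha w_i(u-1)^2>-\alpha w_i(a_i-1)^2\ge F_-(1).$$

Symmetrically, $F_+(-1)<F_-(-1)$. Hence $F_+(m)=F_-(m)$ for some $m$. For this $m$ there is a global minimizer of $G_m$ on each side of $\{g_i=u\}$, and

$$\min G_m\le\tfrac12\big(G_m(a)+G_m(b)\big)=-\alpha w_i(u-m)^2-\tfrac14\alpha w_i(a_i-b_i)^2 .$$

Every path between these minimizers meets $\{g_i=u\}$, where $G_m\ge-\alpha w_i(u-m)^2$. It therefore climbs by at least $\alpha w_i(a_i-b_i)^2/4$. Dividing by $1-\alpha w_i$ only increases this amount. □

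**Model size.** Suppose $q\ge1$ and $\Lambda\ge3$ are such that, for every finite list of inputs and every $r\in(0,1]$, the set $M$ is covered by $(\Lambda/r)^q$ balls of radius $r$. We then say the model has *size*

$$Q=q\ln(q\Lambda).$$

Two standard cases are the following.

- The model has $q$ parameters in a ball of radius $R$, and each prediction is $\ell$-Lipschitz in them. Then $\Lambda=3\max(1,\ell R)$ works.
- The model has pseudo-dimension $v\ge 1$. This is the largest number of inputs at which the indicators $\mathbf 1[h_\theta(x_i)>r_i]$, for suitable thresholds $r_i$, take every pattern. Haussler (1995) bounds the $L_1$ covering number of such a $[0,1]$-valued class at radius $\epsilon$ by $e(v+1)(2e/\epsilon)^v$. Hence $q=2v$ and $\Lambda=4e$ work.

Section 3 needs no size assumption.

## 3 A BARRIER–CONVEXITY BOUND

**Theorem 2 (Mode connectivity forces convexity).** *Fix $n$ inputs, $B\in(0,1)$, $\eta\in(0,1]$ and $y^0\in[-B,B]^n$. Let $\nu$ be a finitely supported distribution on $M$, and put $V=\mathbb E_\nu\|g-y^0\|^2$. There is a single $c\in M$ such that, for all $i$ and all $|y|\le B$,*

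$$\boxed{\,|c_i-y|\le\sqrt{\mathbb E_\nu(g_i-y)^2+\eta V}+4\sqrt{\frac{n\beta_n}{\eta(1-B)}}\,.}\tag{1}$$

*Proof.* For a distribution $\lambda$ on $[n]\times\{-B,B\}$, set

$$P_\lambda(g)=\eta\|g-y^0\|^2+\mathbb E_{(i,y)\sim\lambda}(g_i-y)^2 .$$

Consider the game in which a distribution $\nu'$ on $M$ minimizes, and $\lambda$ maximizes, the payoff $\mathbb E_{\nu'}P_\lambda-\mathbb E_\nu P_\lambda$. The payoff is affine in $\lambda$. It is also affine in the moments $(\mathbb E_{\nu'}g_i,\mathbb E_{\nu'}g_i^2)_i$, which range over the convex hull of a compact subset of $\mathbb R^{2n}$.

The minimax theorem gives a saddle point $(\nu^*,\lambda^*)$ with $\nu^*$ finitely supported. The value is at most zero, because $\nu'=\nu$ is allowed. Testing $\nu^*$ against point masses $\lambda$ gives

$$\mathbb E_{\nu^*}(g_i-y)^2\le\mathbb E_\nu(g_i-y)^2+\eta V\tag{2}$$

for $y=\pm B$. The difference of the two sides is affine in $y$, so (2) holds for all $|y|\le B$.

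Since $\nu^*$ is a best response to $\lambda^*$, it is supported on minimizers of $P_{\lambda^*}$. After merging examples, $P_{\lambda^*}/(1+\eta)$ is a dataset loss up to a constant. Its labels lie in $[-B,B]$ and its weights are at least $\eta/(2n)$. By Proposition 1, any two support points of $\nu^*$ differ in each coordinate by at most the last term of (1).

Let $c$ be any support point. For each $(i,y)$, inequality (2) supplies a support point $g$ with $(g_i-y)^2$ at most its right side. The triangle inequality gives (1). □

The term with coefficient $\eta$ keeps every weight positive. This is what lets Proposition 1 replace a mixture of minimizers by one of them.

**Corollary 3 (Mixtures are nearly represented).** *Let $\nu$ have mean $m$ with $\|m\|_\infty\le1/12$. Let its coordinate variances be $v_i$, with average $\bar v$. For each $\eta\in(0,1]$, some $c\in M$ satisfies*

$$|c_i-m_i|\le\tfrac34(v_i+\eta\bar v)+\delta\quad\text{for all }i,\qquad\delta=8\sqrt{n\beta_n/\eta}.\tag{3}$$

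*Proof.* Take $B=3/4$ and $y^0=m$, so that $V=\bar v$. Apply (1) at $y=-B$, using $\sqrt{A^2+v}\le A+v/(2A)$ with $A=m_i+B\ge2/3$. This bounds $c_i-m_i$. The label $y=B$ bounds $m_i-c_i$. □

**Corollary 4 (Exact connectivity).** *Suppose $\beta_\infty=0$. Any two predictors $a,b$ of the model are joined by a path $\gamma$ of predictors of the model, continuous in the supremum norm, such that*

$$L_D(\gamma_t)\le(1-t)L_D(a)+tL_D(b)\qquad\text{for every }D\text{ and }t\in[0,1].\tag{4}$$

*Proof.* Apply Theorem 2 to the uniform distribution on $\{a,b\}$ with $y^0=0$, and let $\eta\to0$ and $B\to1$. By compactness of $\Theta$, for each finite input set there is a predictor $c$ satisfying, on that set,

$$(c(x)-y)^2\le\tfrac12(a(x)-y)^2+\tfrac12(b(x)-y)^2\qquad(|y|\le1).$$

The finite intersection property gives one such $c$ for all of $\mathcal X$. Taking $y=a(x)$ and $y=b(x)$ shows that $c$ is within $2^{-1/2}\|a-b\|_\infty$ of both endpoints.

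Inserting such midpoints repeatedly defines $\gamma$ at dyadic times, and (4) holds there by induction. Step lengths decay geometrically, so $\gamma$ is uniformly continuous and extends to $[0,1]$. The limits belong to the model because $\Theta$ is compact. □

Conversely, a path satisfying (4) between two minimizers consists of minimizers. In the space of predictors, therefore, mode connectivity for all data is equivalent to (4).

## 4 A LOWER BOUND FOR EVERY ARCHITECTURE

Averaging $k$ nearly orthogonal targets leaves a signal of relative size $k^{-1/2}$. The variance term in (3) would swamp it. We therefore average two predictors at a time, along a random binary tree. The distortions then contribute a common bias, which does not affect covering numbers, and a small fluctuation.

For a random vector $H$, write $\sigma(H)=(\mathbb E\|H-\mathbb EH\|^2)^{1/2}$. Call unit vectors $f_1,\dots,f_N$ *$K$-Bessel* if $\|\sum_j\alpha_jf_j\|^2\le2\sum_j\alpha_j^2$ whenever at most $K$ coefficients are nonzero. The next lemma holds in any inner-product space.

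**Lemma 5 (Counting).** *Let $0<\kappa\le1/4$ and $K=\lceil8k/\kappa^2\rceil\le N/2$, and let $f_1,\dots,f_N$ be $K$-Bessel. Draw $s_1,\dots,s_k$ independently, each a uniformly indexed $f_j$ times an independent uniform sign. Put $\xi=\sum_l s_l$. Suppose a random element $H$ of a set $M$ satisfies, for some $\tau>0$,*

$$\sigma(H)\le3\tau/\sqrt k,\qquad\mathbb E\langle\xi,H\rangle\ge8\kappa\tau .$$

*Then every cover of $M$ by $\mathcal N$ balls of radius $4\kappa\tau/\sqrt k$ has*

$$\ln\mathcal N\ge k\Big(\frac{\kappa^2}{32}\ln\frac NK-1\Big).\tag{5}$$

*Proof.* Round $H$ to a nearest center $\hat H$, and put $W=\sqrt k(\hat H-\mathbb EH)/(4\tau)$. Since $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=k$,

$$\mathbb E\|W\|^2\le1,\qquad\mathbb E\langle\xi,W\rangle\ge\kappa\sqrt k .$$

Let $T(W)$ be the set of $j$ with $|\langle f_j,W\rangle|>\kappa\|W\|/(2\sqrt k)$. By the Bessel property, any $K$ of these squared inner products sum to at most $2\|W\|^2$. Hence $|T(W)|<K$. Let $Z$ be the number of draws whose index lies in $T(W)$.

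Split $\xi$ into three parts and bound each contribution to $\mathbb E\langle\xi,W\rangle$.

- Draws whose index occurs more than once have a sum of expected squared norm at most $k^2/N\le\kappa^2k/16$. They contribute at most $\kappa\sqrt k/4$.
- The other draws with index outside $T(W)$ contribute at most $\kappa\sqrt k/2$.
- The remaining draws have distinct indices in $T(W)$. They contribute at most $\sqrt{2\,\mathbb EZ}$.

It follows that $\mathbb EZ\ge\kappa^2k/32$.

For a fixed set of at most $K$ indices, the number $Z'$ of draws landing in it satisfies $\mathbb E(N/K)^{Z'}\le2^k$. There are at most $\mathcal N$ possible sets $T(W)$. Jensen's inequality now gives $(N/K)^{\mathbb EZ}\le\mathcal N2^k$, which implies (5). □

**Lemma 6 (Small barriers force large covers).** *Let $0<\mu\le1$, $k=2^J\ge2$ and $\kappa=\mu/256$. Let $f_1,\dots,f_N\in\{\pm1\}^n$ and $K$ be as in Lemma 5. Suppose $M$ contains $0$ and, for each $s=\pm f_j$, a vector $g$ with $s_ig_i\ge\mu$ for all $i$. If*

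$$\beta_n\le10^{-14}\,\frac{\mu^5}{nkJ^2},\tag{6}$$

*then (5) holds for every cover of $M$ at radius $\mu^2/(76800\,J\sqrt k)$.*

*Proof.* Set $\tau=\mu/(1200J)$ and $\eta=\mu/6$. By (6), the error in (3) satisfies $\delta\le\mu\tau/(300\sqrt k)$.

*Shrinking the targets.* Apply (3) to the mixture that gives mass $\tau$ to $g$ and the rest to $0$. Here $v_i\le\tau|g_i|$ and $\bar v\le\tau$. We obtain $u_s\in M$ with

$$|u_{s,i}-\tau g_i|\le\tfrac34\tau|g_i|+\mu\tau/8+\delta .$$

Therefore $\langle s,u_s\rangle\ge\mu\tau/16$ and $\|u_s\|_\infty\le2\tau$.

*Midpoints.* Suppose $a,b\in M$ have supremum norm at most $3\tau$. Apply (3) to their equal mixture, for which $v_i=(a_i-b_i)^2/4$. We can fix a point $a\star b=\frac12(a+b)+\zeta$ in $M$ with

$$\|\zeta\|_\infty\le14\tau^2+\delta,\qquad\|\zeta\|\le3\tau\|a-b\|+\delta .$$

Place $u_{s_1},\dots,u_{s_k}$ at the leaves of a complete binary tree, and apply $\star$ at each internal node. Since $J(14\tau^2+\delta)\le\tau$, every node has supremum norm at most $3\tau$. The construction is thus well defined.

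*Fluctuations.* For a node at height $j$, let $H_j$ be its value and $U_j$ the average of its leaves. Put

$$e_j=2^{j/2}\sigma(H_j-U_j).$$

Then $e_0=0$ and $2^{j/2}\sigma(H_j)\le2\tau+e_j$. The two subtrees of a node are independent and identically distributed, so

$$\sigma(H_{j+1}-U_{j+1})\le2^{-1/2}\sigma(H_j-U_j)+3\sqrt2\,\tau\,\sigma(H_j)+\delta .$$

Hence $e_{j+1}\le e_j+6\tau(2\tau+e_j)+2^{(j+1)/2}\delta$. By induction, for all $j\le J$,

$$e_j\le18\tau^2J+4\delta\sqrt k\le\mu\tau/32 .$$

In particular, $\sigma(H_J)\le3\tau/\sqrt k$.

*Correlation.* The leaves are independent and $\mathbb Es=0$, so $\mathbb E\langle\xi,U_J\rangle=\mathbb E\langle s,u_s\rangle\ge\mu\tau/16$. Because $\xi$ is centered, $|\mathbb E\langle\xi,H_J-U_J\rangle|\le e_J$. Thus $\mathbb E\langle\xi,H_J\rangle\ge\mu\tau/32=8\kappa\tau$, and Lemma 5 applies. □

Write $\chi_A(x)=\prod_{j\in A}x_j$ for the parities on $\{\pm1\}^d$. A model *realizes* a sign function $s$ with margin $\mu$ if some predictor satisfies $s(x)h_\theta(x)\ge\mu$ for all $x$.

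**Theorem 7 (Universal barrier bound).** *For each $\mu\in(0,1]$ there are $c,C>0$ with the following property. Let $d\ge C$. Suppose a model of size $Q$ contains the zero predictor and realizes every $\pm\chi_A$ with margin $\mu$. If $Q\le2^{d/2}$, then for some $n\le CQ\ln^2Q$,*

$$\boxed{\,\beta_n\ge\frac{c\,d}{Q^2\ln^4Q}\,.}$$

*If instead $\beta_\infty=0$, then $Q\ge c\,2^d$.*

*Proof.* Put $N=2^d$. Constants below depend only on $\mu$. On the full cube, the predictors realizing distinct parities are at distance at least $\sqrt2\mu$. Hence $Q=\Omega(d)$.

Choose a power of two $k\in[C_1Q/d,\,2C_1Q/d]$, with $C_1$ a large constant. For large $d$, the integer $K$ of Lemma 6 is at most $N^{3/4}$.

Haviv & Regev (2016) prove that $n=O(K\ln^2K\,\ln N)$ independent uniform rows of the $N\times N$ Hadamard matrix, divided by $\sqrt n$, preserve the squared norm of all $K$-sparse vectors to within any fixed relative error, with high probability. Thus the parities are $K$-Bessel on $n=O(Q\ln^2Q)$ random inputs.

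Suppose (6) held. Lemma 6 would give $\ln\mathcal N=\Omega(kd)=\Omega(C_1Q)$. The size assumption gives $\ln\mathcal N=O(q\ln(\Lambda k))=O(Q\ln C_1)$. These conflict when $C_1$ is large. Hence

$$\beta_n=\Omega\big(1/(nkJ^2)\big)=\Omega\big(d/(Q^2\ln^4Q)\big).$$

Now suppose $\beta_\infty=0$, and use the full cube, where the parities are orthonormal. Choose a power of two $k=\Omega(N)$ with $\ln(N/K)\ge64/\kappa^2$. Lemma 6 gives $k\le\ln\mathcal N=O(q\ln(\Lambda k))$. This implies $k=O(Q)$. □

The theorem applies to the ReLU family of Anonymous (2026), together with the zero function. Approximating that family within $\varepsilon<1/2$ gives margin $1/2-\varepsilon$, and both signs of every parity on $d-1$ bits appear on the face $x_d=-1$.

## 5 OPTIMAL RATES

Let $u_s:\mathcal X\to[-1,1]$ depend continuously on a parameter $s$ in a compact convex set. The *$k$-ensemble* over these functions is the model

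$$h=\sum_{l=1}^k\alpha_lu_{s_l},\qquad\alpha_l\ge0,\quad\sum_l\alpha_l\le1 .$$

The following bound is standard. Appendix A gives the short proof.

**Proposition 8 (Ensembles).** *For $k\ge2$, every $k$-ensemble has $\beta_\infty\le1/\lfloor k/2\rfloor$.*

For parities, take $u_s(x)=s_0\prod_j(1-s_j+s_jx_j)$ with $s\in[-1,1]\times[0,1]^d$. The ensemble has $q=k(d+2)$ parameters, a polynomial $\Lambda$, and barrier $O(d/q)$.

For a second family we determine the optimum over all architectures. The *vertex neurons* on $\{\pm1\}^d$ are

$$f_z(x)=\mathrm{ReLU}(z\cdot x-d+1)=\mathbf 1[x=z],\qquad z\in\{\pm1\}^d .$$

**Theorem 9 (A tight law for single neurons).** *Let $11\le k<2^d$. Among models of pseudo-dimension at most $k$ that contain $0$ and all vertex neurons, the infimum of $\beta_\infty$ is $\Theta(k^{-3})$, with absolute constants. The lower bound already holds for $\beta_{k+1}$.*

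*Proof. Lower bound.* Fix $n=k+1$ vertices. For a subset $T$ of them, give mass $1/n$ to each $f_z$ with $z\in T$ and the remaining mass to $0$. Then $v_i\le m_i\le1/n$. With $\eta=1/12$, inequality (3) gives a predictor with

$$c_i\ge\frac3{16n}-\delta\quad(i\in T),\qquad c_i\le\frac1{16n}+\delta\quad(i\notin T).$$

If $\delta<1/(16n)$, the threshold $1/(8n)$ shatters all $n$ inputs, which is impossible. Hence $8\sqrt{12n\beta_n}\ge1/(16n)$, and $\beta_n=\Omega(k^{-3})$.

*Upper bound.* Number the vertices $1,\dots,N$. Take the $k$-ensemble over $u_s=|\sin\pi s|\,f_{\lceil s\rceil}$ for $s\in[0,N]$, with $u_0=0$. Its predictors are the vectors $p\ge0$ with $\sum_ip_i\le1$ and at most $k$ nonzero entries. Shattering thresholds must be nonnegative, so the pseudo-dimension is at most $k$.

Up to a constant, a dataset loss is $\sum_iL_i(p_i)$, where $L_i(t)=w_i(t-y_i)^2$ and unused inputs have $w_i=0$.

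We first shrink the support. Suppose $p$ has $r\ge k-4\ge k/2$ nonzero entries. More than $r/2$ of them satisfy both $p_i\le4/r$ and $w_i\le4/r$. Choose two such indices. Transfer mass between them, in a direction where the loss has nonpositive derivative, until one entry vanishes. The loss rises by at most $(8/r)(4/r)^2\le1024/k^3$.

After at most five transfers each, two global minimizers become vectors $p,p'$ with at most $k-5$ nonzero entries. Their losses are at most $L^*=\min L+5120/k^3$.

For $t\in[0,1]^N$, put $p(t)_i=(1-t_i)p_i+t_ip'_i$. Consider the polytope of those $t\in[0,1]^N$ satisfying

$$\sum_ip(t)_i\le1,\qquad\sum_i\big[(1-t_i)L_i(p_i)+t_iL_i(p'_i)\big]\le L^*,$$

$$\sum_i\big[(1-t_i)\mathbf 1[p_i>0]+t_i\mathbf 1[p'_i>0]\big]\le k-5 .$$

The all-zeros and all-ones vectors are vertices of this polytope, so a path of edges joins them. Only three constraints were added to the cube. Along each edge, therefore, all but at most four coordinates are fixed at $0$ or $1$.

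The support of $p(t)$ along an edge thus lies in a set of size at most $k-1$. By convexity of each $L_i$, its loss is at most $L^*$. Appendix A lifts the resulting polygonal path to parameter space. □

Theorem 9 also shows that the error $\sqrt{n\beta_n}$ in Theorem 2 has the optimal order. Replacing $\sqrt n$ by $o(\sqrt n)$ would push the lower bound above the upper bound.

Finally, the ensemble rate cannot be improved when predictions are linear in the input. The parameterization is otherwise arbitrary. This covers, for example, sparse, low-rank and tensor-factorized weights.

**Theorem 10 (A tight law for linear predictors).** *Let $h_\theta(x)=W(\theta)\cdot x$ on $[-1,1]^N$, where $W(\Theta)$ contains every signed coordinate vector. If $N$ is sufficiently large and the model has size $Q\le\sqrt N$, then $\beta_\infty\ge c\ln N/Q$ for an absolute $c>0$. The bound is witnessed by datasets with minimum loss zero.*

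*Proof.* Here norms and inner products are Euclidean. On weight vectors they agree with the normalized ones on predictions over $\{\pm1\}^N$.

Take distinct $a,b\in W(\Theta)$ and put $v=(a-b)/\|a-b\|$. For uniform $\epsilon\in\{\pm1\}^N$, let

$$x=\tfrac17\big(\epsilon-(v\cdot\epsilon)v\big)\ \text{ if }|v\cdot\epsilon|\le6,\qquad x=0\ \text{ otherwise}.$$

Label $x$ by $a\cdot x=b\cdot x$. Both $a$ and $b$ have zero loss on this dataset.

Let $u$ be the component of $W(\theta)-a$ orthogonal to $v$. We have $\mathbb E(u\cdot\epsilon)^4\le3\|u\|^4$ and $\Pr(|v\cdot\epsilon|>6)\le1/36$. By Cauchy–Schwarz,

$$L(\theta)\ge\tfrac1{49}\big(1-\sqrt3/6\big)\|u\|^2\ge\|u\|^2/100 .$$

Every path from $a$ to $b$ crosses their perpendicular bisector. By compactness, some $a\star b\in W(\Theta)$ lies within $\delta=10\sqrt{\beta_\infty}$ of $(a+b)/2$. Set $a\star a=a$.

Build the tree of Lemma 6 on $k=2^J$ random signed coordinate vectors. Now

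$$\sigma(H_{j+1}-U_{j+1})\le2^{-1/2}\sigma(H_j-U_j)+\delta ,$$

so $\sigma(H_J-U_J)\le4\delta$. If $\delta\le1/(8\sqrt k)$, then $\sigma(H_J)\le3/(2\sqrt k)$ and $\mathbb E\langle\xi,H_J\rangle\ge1/2$. Lemma 5 then applies with $\tau=1$ and $\kappa=1/16$.

As in Theorem 7, $Q=\Omega(\ln N)$, and (5) contradicts the size bound when $k$ is a large constant times $Q/\ln N$. Hence $\beta_\infty>1/(6400k)$ for such a $k$. □

The $k$-ensemble over $u_s(x)=\sin(2\pi s)\,x_{\lceil s\rceil}$, $s\in[0,N]$, has size $O(k\ln N)$ for $k\le N$. By Proposition 8 it matches this lower bound.

## 6 SCOPE AND CONCLUSION

The lower bounds concern the worst dataset. The inputs in Theorem 7 may be random, but the weights and labels depend on the model. The results therefore do not conflict with connectivity under a particular data distribution, or between the particular solutions an algorithm finds. They say nothing about training time.

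Real weights are a convenience. Rounding them to multiples of $1/T$ changes every loss value by at most $4n/T$. A barrier $\beta$ thus persists, up to a constant factor, between near-minimizers on an unweighted sample of size $O(n/\beta)$.

The main open point is the exponent for parities, which lies between one and two. Theorem 10 gives exponent one for linear predictors. Its proof uses only noise-free data, and Appendix B shows that such data cannot suffice for general models.

Replacing convexity by exact mode connectivity does not remove the exponential cost of representing parities. Tolerating a barrier $\beta$ does remove it. The cost is then polynomial in $1/\beta$, and no architecture avoids a polynomial cost until its size is exponential in $d$.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been formally verified or independently refereed.

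## A AUXILIARY DETAILS FOR THE ENSEMBLE PATHS

Call a pair $(\alpha_l,s_l)$ a *slot*, and call it *empty* if $\alpha_l=0$. Two moves leave predictions unchanged: varying $s_l$ in an empty slot, and shifting weight between slots with equal $s_l$. Together they move the contents of any slot into an empty one.

**Proof of Proposition 8.** Let $r=\lfloor k/2\rfloor$. Given a minimizer, sample $r$ slots independently with probabilities $\alpha_l$, assigning any leftover probability to the zero function. The sample average is unbiased and has variance at most $1/r$ at each input. Some outcome therefore has loss at most $\min L+1/r$. The loss is convex in $\alpha$, so the segment to this outcome obeys the same bound.

Do this for both minimizers. Move the occupied slots of the first result away from those of the second. Load the second result's functions into their slots, and interpolate the weights linearly. Convexity again bounds the loss by $\min L+1/r$. Finally adjust the empty slots. □

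**Lifting the path in Theorem 9.** Call a parameter *normal* if its occupied slots have distinct half-integer values $s_l$. Any parameter can be made normal without changing its predictions. To do so, empty the slots with $u_{s_l}=0$, slide each other $s_l$ to the nearest half-integer while lowering $\alpha_l$, and merge duplicates.

A segment of predictors supported within a fixed set of at most $k$ vertices lifts from any normal parameter at its start. Load the missing vertices into empty slots and vary the weights.

Two normal parameters with the same predictions, each having an empty slot, are joined by the two moves above. Lift the path from each minimizer as far as $p'$, whose support has size at most $k-5$, and join the two lifts there.

## B BOUNDARY EXAMPLES AND INTERPRETATION

**Why weights must vary.** Let $M$ be a Euclidean sphere inside $[-1,1]^n$, with $n\ge2$. If all $n$ inputs have equal weight, the set of minimizers is a single point or the whole sphere. It is always connected, although $M$ is far from convex. Proposition 1 detects the hole by lowering one weight.

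**Why Theorem 7 needs noisy labels.** Identify the cube with $\mathbb F_2^d$. Let $\Theta$ consist of the functions into $[-1,1]$ whose nonempty sublevel sets are all affine subspaces, each serving as its own parameter. This compact class contains $0$ and all $\pm\chi_A$. Each member is described by one of at most $2^{d(d+1)}$ affine flags and by $d+1$ values, so the model has size $O(d^2\ln d)$.

The class is closed under maxima, and under minima with constants. The path $\max(a,\min(b,t))$, for $t\in[-1,1]$, joins $a$ to $\max(a,b)$. It fixes the prediction at every input where $a$ and $b$ agree. A symmetric path continues to $b$. This small model therefore has zero barrier on every dataset that it fits exactly.
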